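# A Sharp Ceiling on the Gains from GMM in Homoskedastic Value-Added Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of teacher value added (VA) on long-run outcomes is usually estimated by OLS on a leave-year-out prediction of VA. Deeb (2021) showed that the underlying model is overidentified, so optimal GMM is at least as precise. I find the largest possible gain. Suppose that class shocks are exogenous, independent across years and homoskedastic, and that covariates are uncorrelated with VA. Then the asymptotic variance of OLS is less than 9/8 times that of optimal GMM on the same instruments, for any number of years and any drift in VA. The constant cannot be lowered. I also obtain the exact ceiling when noise levels differ across teachers and students sort to teachers in a time-invariant way. Such sorting can make the gain arbitrarily large, but a 2SLS regression with controls obeys the ceiling that holds without sorting. Lastly, I consider larger sets of instruments. With constant VA, normal shocks and endogenous own-year scores, replacing the linear prediction by the exact posterior mean as the instrument can multiply the variance by a factor proportional to the number of years.

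## 1 Introduction

Economists often ask whether teachers who raise test scores also improve their students' adult lives. The standard method predicts a teacher's VA in each year from her students' scores in other years, and regresses the outcome on this prediction (Chetty et al., 2014a,b). Deeb (2021) showed that this multi-step OLS estimator uses one combination of several valid moment conditions, and proposed weighting them optimally. His theorem says that the variance cannot rise, and in his simulation it falls by 1.3%. In this paper, I determine how far it can fall.

Throughout, class shocks are exogenous, independent across years and homoskedastic over time, and the covariance between covariates and VA does not depend on the years involved. The main results require neither normality nor stationarity.

One might expect homoskedasticity to make the usual estimator efficient. It does not, because each year is both an instrument and an endogenous variable. Year $s$ instruments year $t$ while year $t$ instruments year $s$, so the two moments are correlated. The best predictor of VA ignores this correlation. The key observation of the paper is that the cost of ignoring it is bounded by a universal constant.

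I obtain four findings. First, the ratio of the OLS variance to the optimal GMM variance is at most
$$\frac{(1+M)^2}{4M},\qquad M=k(1+\rho^2)+\omega .$$
Here $\rho$ is the correlation that makes own-year scores endogenous, $k\ge1$ measures the dispersion of noise levels across teachers, and $\omega\ge0$ measures sorting. For every $(\rho,k,\omega)$, long panels with stationary VA approach the bound. With equal noise levels and no sorting, the ratio is below $9/8$. With year-specific prediction weights, this holds even against GMM on all $T(T-1)$ leave-year-out moments of a $T$-year panel.

Second, sorting can make the gain arbitrarily large, but its contribution to the ceiling is easy to remove. A 2SLS regression that keeps the covariates in the outcome equation satisfies the bound with $\omega$ set to zero.

Third, for equal noise levels, I find the sharp ceiling when other years' *outcomes* are also used as instruments. Without sorting it is $(1+\rho^2)/(1-\rho^2)$.

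Fourth, a better measure of VA can be a much worse instrument. Take constant VA, homoskedastic normal shocks, no covariates and $\rho\neq0$. In the worst case over VA distributions, instrumenting with the exact posterior mean multiplies the OLS variance by $(1+o(1))\rho^2T/\{4e(1+\rho^2)\}$ as $T$ grows.

These findings relate to three literatures. The first studies regressions on VA. Chen et al. (2026) show that there are no efficiency gains in a model with one measurement of known variance per teacher, which is locally just identified. Xie (2025) shows that regression on shrinkage estimates is efficient when the number of measurements grows fast enough. Neither covers the overidentified short panel studied here.

The second bounds the loss from suboptimal weights using the inequality of Kantorovich (1948). Bloomfield and Watson (1975) and Knott (1975) treat least squares. Windmeijer (1998), the closest precedent for my question, applies the bounds of Liu and Neudecker (1997) to dynamic panel GMM. For the full set of moments, with equal noise levels and no sorting, that method gives $1/(1-\rho^4)$, which is unbounded. The technical contribution here is an inequality, Lemma 1, that replaces it with a sharp bound below $9/8$.

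The third studies internal instruments, beginning with Griliches and Hausman (1986). Mikusheva et al. (2026) derive optimal weights when errors are homoskedastic conditional on all regressors, which in my setting requires $\rho=0$. The correlation between mirrored moments is known from jackknife IV (Chao et al., 2012). The adjustment behind my third finding is the one that separates LIML from bias-corrected 2SLS (Bekker, 1994; Kolesár, 2018). What I add is the exact worst case.

Section 2 derives the ceiling, and Section 3 turns to other instruments. Section 4 revisits Deeb's simulation, and Section 5 concludes. Proofs are in the Appendix.

## 2 Reweighting the Leave-Year-Out Moments

### 2.1 Setup

I use the model of Deeb (2021), with $J\to\infty$ teachers observed for a fixed number $T\ge2$ of years, and omit the teacher index. The $T$-vectors of class mean scores and outcomes are
$$R^{obs}=X\beta_0+\mu+\epsilon,\qquad Y^{obs}=X\beta_0^Y+\kappa_0\mu+\eta ,$$
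where $\mu$ is the path of VA and $\kappa_0$ is the parameter of interest. Write
$$R=\mu+\epsilon,\qquad Y=\kappa_0\mu+\eta,\qquad u=Y-\kappa_0R=\eta-\kappa_0\epsilon .$$
Let $X_t'$ be row $t$ of $X$, let $\ddot X$ be $X$ in deviations from teacher means, and let $\iota$ be a vector of ones.

**Assumption 1.**

1. *Teachers are i.i.d., all variables in the model have finite fourth moments, and $E\mu=0$.*
2. *There is a teacher-level $v>0$ with $E(v\mid\mu,X)=1$ and $k=Ev^2<\infty$. Given $(\mu,X,v)$, the pairs $(\epsilon_t,u_t)$ are independent across $t$, with means zero, variances $v\sigma_\epsilon^2>0$ and $v\sigma_u^2>0$, and correlation $\rho\in(-1,1)$.*
3. *$W=E(\ddot X'\ddot X)$ is invertible, and $E(X_t\mu_s)=\pi$ for all $s,t$.*

Point 2 lets noise levels differ across teachers, for example through class size. Equal noise levels correspond to $k=1$. Point 3 allows sorting of any strength, provided that it is time invariant. Random assignment gives $\pi=0$. If there are no covariates, all terms involving $X$ are dropped.

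Points 2 and 3 are stronger than Deeb's assumptions, and some strengthening is needed for a ceiling to exist. If one year's outcomes could be arbitrarily noisy, discarding that year would give an unbounded gain.

Variance ratios do not depend on units, so I set $\sigma_\epsilon=\sigma_u=1$. Then $\Sigma=E(RR')=\Gamma+I$, where $\Gamma=E(\mu\mu')$ is unrestricted.

### 2.2 Estimators and Their Variances

A linear leave-year-out measure of VA is a vector $A'R$, where $A$ is a $T\times T$ matrix with zero diagonal. I consider two classes $\mathcal A$ of such matrices.

- In the *lag class*, $A_{st}$ depends only on $|s-t|$. These are the weights in Deeb's predictor, and they give $T-1$ moments, one per lag.
- The *full class* contains every matrix with zero diagonal. It allows year-specific weights, as in the predictor of Chetty et al. (2014a), and gives $T(T-1)$ moments.

Fix either class. The multi-step OLS estimator forms residuals $\widehat R,\widehat Y$ from within-teacher estimates of $\beta_0,\beta_0^Y$. It chooses $\widehat A\in\mathcal A$ to minimize $\sum_j|\widehat R_j-A'\widehat R_j|^2$, and regresses $\widehat Y$ on $\widehat A'\widehat R$. Optimal GMM uses the moment functions
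$$\ddot X'R(\beta),\qquad \ddot X'Y(\beta^Y),\qquad R(\beta)'A\{Y(\beta^Y)-\kappa R(\beta)\}, \tag{1}$$
where $R(\beta)=R^{obs}-X\beta$, $Y(\beta^Y)=Y^{obs}-X\beta^Y$, and $A$ runs over a basis of $\mathcal A$. The parameter space is compact, with the true value in its interior. Call the two asymptotic variances $V_{OLS}$ and $V_{GMM}$.

Define
$$\langle A,B\rangle=\operatorname{tr}(A'\Sigma B),\qquad \|A\|^2=\langle A,A\rangle,\qquad \ell(A)=\operatorname{tr}(A\Sigma),\qquad \tau=\pi'W^{-1}\pi .$$
The population prediction weights $A_0\in\mathcal A$ solve $\langle A,A_0\rangle=\ell(A)$ for all $A\in\mathcal A$.

**Assumption 2.** *Other years predict VA, that is, $A_0\ne0$.*

**Result 1.** *Under Assumptions 1 and 2, $V_{OLS}=V(A_0)$ and $V_{GMM}=\min_{A\in\mathcal A}V(A)$, where $V(A)=Q(A)/\ell(A)^2$ and*
$$Q(A)=\|A\|^2+(k-1)\operatorname{tr}(A'A)+k\rho^2\operatorname{tr}(A^2)+\tau(\iota'A\iota)^2. \tag{2}$$

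For a given value of $\ell$, the best predictor minimizes only the first term of (2). The other terms come from unequal noise levels, from the correlation between mirrored moments, and from estimating the coefficients on the covariates.

The term in $\rho^2$ is absent from the textbook argument that 2SLS is efficient, and from Deeb's Result 4. Those arguments assume homoskedasticity conditional on the instruments. Here the instruments for the $T$ years jointly contain all of $R$, so this would imply $E(R_sR_tu_su_t)=0$ for $s\ne t$. Under Assumption 1 that expectation equals $k\rho^2$. Conditional homoskedasticity therefore requires $\rho=0$, in which case no year needs to be left out.

### 2.3 The Ceiling

I measure sorting by
$$\omega=\max_{0\neq A\in\mathcal A}\ \tau(\iota'A\iota)^2/\|A\|^2 .$$
Equivalently, $\omega=\operatorname{tr}\{W^{-1}E(\widehat X'\widehat X)\}$, where $\widehat X$ is the projection of each column of $X$ on $\{A'R:A\in\mathcal A\}$. It compares the covariate variation that other years' scores can predict with the variation within teachers.

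**Theorem 1.** *Consider either class, and let $M=k(1+\rho^2)+\omega$.*

1. *Under Assumptions 1 and 2,*
$$\frac{V_{OLS}}{V_{GMM}}\le\frac{(1+M)^2}{4M}.$$
2. *For every $\rho\in(-1,1)$, $k\ge1$ and $\omega\ge0$, this bound is the supremum of the ratio over all $T$ and all designs with these values that satisfy the assumptions. This remains true if VA must be stationary and normal.*

Optimal GMM attains the efficiency bound of the model defined by its moments (Chamberlain, 1987). Hence no regular estimator in the model defined by (1) has asymptotic variance below $4MV_{OLS}/(1+M)^2$.

**Corollary 1.** *Under Assumptions 1 and 2 with $k=1$ and $\pi=0$,*
$$1-\frac{V_{GMM}}{V_{OLS}}\le\left(\frac{\rho^2}{2+\rho^2}\right)^2<\frac19 ,$$
*and $1/9$ cannot be replaced by a smaller constant.*

In this case GMM shortens confidence intervals by less than 5.8%. If $|\rho|\le1/2$, it removes at most $1/81$ of the variance.

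The difficult case of Theorem 1 is the full class. The Kantorovich inequality says that if $Q(A)/\|A\|^2$ always lies in $[a,b]$ with $a>0$, the variance ratio is at most $(a+b)^2/(4ab)$. In the lag class one can take $[1,M]$. In the full class, skew-symmetric matrices make $\operatorname{tr}(A^2)$ negative, and $a$ can be as small as $1-\rho^2$. These matrices carry no signal, because $\ell$ vanishes on them, but GMM can use them to cancel noise. The proof shows that this extra freedom does not raise the worst case.

The same argument covers unbalanced panels.

**Corollary 2.** *Suppose there are no covariates and teachers fall into finitely many observed types, each specifying the years taught and the class sizes $n_t$. Multiply year-$t$ data by $\sqrt{n_t}$. Suppose Assumptions 1 and 2 then hold within each type, with $k=1$ and common $(\kappa_0,\sigma_\epsilon,\sigma_u,\rho)$. Fit the predictor by type in the full class, and pool the final regression. Then the bound of Corollary 1 holds against optimal GMM on all type-specific moments.*

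### 2.4 Efficiency in the Presence of Sorting

Sorting creates no gain unless VA drifts.

**Result 2.** *Under Assumptions 1 and 2, if $\Gamma=a\iota\iota'+bI$ for scalars $a,b$, then $V_{OLS}=V_{GMM}$ in both classes.*

Now suppose that VA is stationary and two nonzero lags have different autocovariances. A contrast between those lags has $\iota'A\iota=0$ and $\ell(A)\ne0$. By (2), $V_{GMM}$ then stays bounded as $\tau$ grows, while $V_{OLS}$ grows linearly whenever $\iota'A_0\iota\ne0$. Drift lets GMM avoid the noise in the within-teacher coefficients.

Ordinary 2SLS can do the same. Regress $Y^{obs}$ on $R^{obs}$ and $X$, pooling years. Use as instruments $\ddot X$ and the vectors $A'\widehat R$, with $A$ running over a basis of $\mathcal A$. Let $V_{2SLS}$ be the asymptotic variance of the coefficient on $R^{obs}$.

**Theorem 2.** *Under Assumptions 1 and 2, in either class and for every $\omega$,*
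$$\frac{V_{2SLS}}{V_{GMM}}\le\frac{(1+M_0)^2}{4M_0},\qquad M_0=k(1+\rho^2).$$
*No smaller bound depending only on $(k,\rho)$ is valid.*

With equal noise levels, this regression is within $9/8$ of optimal GMM however strong the sorting. Rothstein (2017) argued for keeping the controls in the outcome equation on grounds of bias. Theorem 2 gives a reason based on precision.

## 3 Using Other Instruments

### 3.1 Other Years' Outcomes

Independence across years also implies $E(u_su_t)=0$ for $s\ne t$, so other years' outcomes are valid instruments. These moments have zero expected derivative. They help only through their correlation with (1), as in Qian and Schmidt (1999). Let $V_+$ be the optimal GMM variance when they are added.

**Theorem 3.** *Under Assumptions 1 and 2 with $k=1$, in either class,*
$$\frac{V_{OLS}}{V_+}\le\frac{1+\rho^2}{1-\rho^2}+\frac{(\max\{\omega-2\rho^2,0\})^2}{4(1-\rho^2)(1-\rho^2+\omega)} .$$
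*For every $T\ge3$, $\rho$ and $\omega$, this is the supremum over such designs with stationary normal VA.*

Without sorting, reweighting the score moments gains at most order $\rho^4$, while the outcome moments can gain order $\rho^2$. At $|\rho|=1/2$ the largest variance reductions are 1.2% and 40%. The outcome moments are more fragile, however. They fail if teachers have persistent effects on the outcome that are unrelated to test-score VA.

### 3.2 Nonlinear Shrinkage

One can also replace the linear predictor by a nonlinear one, as Gilraine et al. (2020) do when measuring VA. Let $R_{-t}$ denote the scores in years other than $t$. Given square-integrable instruments $z_t=g_t(R_{-t})$ with $E(z'R)\ne0$, the IV estimator $\sum_jz_j'Y_j/\sum_jz_j'R_j$ has asymptotic variance $E[(z'u)^2]/\{E(z'R)\}^2$. Write $V_{PM}$ for this variance when $z_t$ is the true posterior mean $E(\mu_t\mid R_{-t})$.

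**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $k=1$ and no covariates, and the shocks are jointly normal given $\mu$.*

1. *If $\mu$ is normal, no such instrument gives a variance below $V_{GMM}$ for the full class.*
2. *Suppose instead that VA is constant over time, with distribution $G$. Then $\inf_GV_{PM}/V_{OLS}=0$ for each $T\ge3$, and*
$$\lim_{T\to\infty}\ \frac1T\,\sup_G\frac{V_{PM}}{V_{OLS}}=\frac{\rho^2}{4e(1+\rho^2)} .$$

Under normality, the $9/8$ ceiling for year-specific weights thus extends to all functions of other years' scores. Without normal VA the posterior mean can be arbitrarily better than linear shrinkage, but it can also be much worse. A nonlinear instrument can react sharply to each of the other years' shocks, which amplifies the correlation between mirrored moments. The distributions that prove part 2 have very rare large effects, and I do not claim that they are realistic.

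## 4 The Simulation Evidence

Deeb's simulation has constant VA and one covariate that is correlated with it. Reading its uniform multipliers as drawn independently across students or across classes, the design satisfies Assumption 1. Result 2 then says that the asymptotic gain from GMM is exactly zero. The reported 1.3% should be attributed to finite-sample effects or simulation error. That design cannot show the large gains of Section 2.4, which require drift.

The design also shows why a bound that is uniform in $\rho$ matters. Its parameter values imply $\rho^2=81/82$ in my notation. At that value, even without sorting, the Kantorovich bound $1/(1-\rho^4)$ exceeds 41, while Theorem 1 gives less than 1.125.

## 5 Conclusion

I have derived the largest possible first-order gain from optimal GMM in leave-year-out regressions, assuming serially independent shocks that are homoskedastic over time and time-invariant sorting. With equal noise levels, the gain is less than one ninth of the variance. This applies to the usual estimator when there is no sorting, and to 2SLS with controls when there is. Under these conditions, a larger improvement requires information beyond the linear leave-year-out moments.

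## Appendix A: Proofs

### A.1 Proof of Result 1

Given $(\mu,X,v)$, a product of shocks has mean zero if some year appears in it exactly once. Since $A$ has zero diagonal, $\epsilon'Au$ is therefore conditionally orthogonal to constants and to all terms linear in the shocks. The same rule gives
$$E(\epsilon'Au)^2=k\{\operatorname{tr}(A'A)+\rho^2\operatorname{tr}(A^2)\},\qquad E(\mu'Au)^2=\operatorname{tr}(A'\Gamma A),$$
$$E(\ddot X'uu'\ddot X)=W,\qquad E(\ddot X'u\,\mu'Au)=E(\ddot X'A'\mu)=0,$$
where the last equality uses Point 3 of Assumption 1. Hence
$$\psi_A=R'Au-(\iota'A\iota)\,\pi'W^{-1}\ddot X'u$$
has variance $Q(A)$. I will repeatedly use
$$|\operatorname{tr}(A^2)|\le\operatorname{tr}(A'A)\le\|A\|^2. \tag{3}$$
In particular, $Q(A)\ge E(\epsilon'Au)^2\ge k(1-\rho^2)\operatorname{tr}(A'A)$, so $Q$ is positive definite.

The moments (1) identify the parameters, because $W$ is invertible and $\ell(A_0)>0$. Their covariance matrix is nonsingular. Indeed, if a combination vanishes almost surely, so does its part that is quadratic in the shocks, and so $A=0$. Its linear part then vanishes only if the remaining coefficients are zero, because $|\rho|<1$ and $W$ is invertible.

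Standard GMM theory therefore applies (Newey and McFadden, 1994, Theorems 2.6, 3.4 and 5.2). It gives $V_{GMM}$ as the least variance of a linear combination of (1) whose expected derivative in $(\kappa,\beta,\beta^Y)$ is $(-1,0,0)$. The expected derivative of the last function in (1) is
$$\big(-\ell(A),\ \ \kappa_0(\iota'A\iota)\pi',\ \ -(\iota'A\iota)\pi'\big).$$
The first two functions have expected derivative $-W$ in their own parameters. The admissible combinations are thus exactly $\psi_A/\ell(A)$ with $\ell(A)\neq0$, which proves the formula for $V_{GMM}$.

For OLS, the normal equations for $\widehat A$ imply $\sum_j|\widehat A'\widehat R_j|^2=\sum_j\widehat R_j'\widehat A\widehat R_j$. Therefore
$$\widehat\kappa-\kappa_0=\frac{\sum_j\widehat R_j'\widehat A(\widehat Y_j-\kappa_0\widehat R_j)}{\sum_j\widehat R_j'\widehat A\widehat R_j}.$$
The off-diagonal entries of $J^{-1/2}\sum_j\widehat R_j(\widehat Y_j-\kappa_0\widehat R_j)'$ are $O_p(1)$, so $\widehat A$ may be replaced by its limit $A_0$. Expanding in $(\widehat\beta,\widehat\beta^Y)$ with the derivatives above gives the influence function $\psi_{A_0}/\ell(A_0)$.

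For later use, let $F\in\mathcal A$ satisfy $\langle A,F\rangle=\iota'A\iota$ on $\mathcal A$. Then $\omega=\tau\|F\|^2$ and $\widehat X=F'R\pi'$, which gives the second expression for $\omega$ in Section 2.3. **Q.E.D.**

### A.2 Two Lemmas

**Lemma 1.** *Let $D(A)=Q(A)-\|A\|^2$, and let $B\in\mathcal A$. If $\mathcal A$ is the full class, suppose that $\Sigma B$ is symmetric. Then, for all $A\in\mathcal A$,*
$$D(B)\le M\{D(A)+\|B-A\|^2\}.$$

*Proof.* If $M=1$ then $D=0$, so suppose $M>1$. By convexity, every positive semidefinite quadratic form $\Pi$ satisfies
$$\Pi(B)\le M\,\Pi(A)+\tfrac{M}{M-1}\,\Pi(B-A). \tag{4}$$
Put $r=1-k(1-\rho^2)<1$. If $\mathcal A$ is the lag class or $r\le0$, then (3) gives $0\le D\le(M-1)\|\cdot\|^2$. Taking $\Pi=D$ in (4) proves the claim.

It remains to treat the full class with $0<r<1$. Let $S$ and $U$ be the symmetric parts of $A$ and $B$, and let $\Delta=U-S$. Since $\operatorname{tr}(A'A)+\operatorname{tr}(A^2)=2\operatorname{tr}(S^2)$,
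$$D(A)=r\operatorname{tr}(A^2)+\Pi(A),\qquad \Pi(A)=2(k-1)\operatorname{tr}(S^2)+\tau(\iota'S\iota)^2 .$$
The form $\Pi$ depends only on the symmetric part of its argument. On $\mathcal A$ it satisfies $0\le\Pi\le w\|\cdot\|^2$, where $w=2(k-1)+\omega$. Note that $r+w=M-1$.

Write all matrix entries in an orthonormal eigenbasis of $\Sigma$, whose eigenvalues satisfy $\lambda_i\ge1$. For each ordered pair $(i,j)$, set
$$p=\lambda_i\lambda_j,\quad \sigma=\lambda_i+\lambda_j,\quad h=\frac{2p}{\sigma},\quad x=\frac2\sigma\in(0,1],\quad \xi=\frac{x}{1+r-rx}.$$
I suppress the indices on these five quantities. Sums run over all ordered pairs. Let $H=\sum h\Delta_{ij}^2$.

*Step 1: terms involving $B$.* Symmetry of $\Sigma B$ means that $B_{ij}=2\lambda_jU_{ij}/\sigma$. It follows that
$$\langle A,B\rangle=\sum hS_{ij}U_{ij},\qquad \|B\|^2=\sum hU_{ij}^2,\qquad \operatorname{tr}(B^2)=\sum hxU_{ij}^2. \tag{5}$$
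Likewise, the matrix with entries $2\lambda_j\Delta_{ij}/\sigma$ has squared norm $H$. It differs from $B-A$ by a skew-symmetric matrix. Such matrices have zero diagonal in every orthonormal basis, so it belongs to $\mathcal A$. Hence
$$\Pi(B-A)\le wH. \tag{6}$$

*Step 2: removing the skew part of $A$.* The Cauchy–Schwarz inequality for the positive definite matrix $\begin{pmatrix}\lambda_i&r\\ r&\lambda_j\end{pmatrix}$ gives
$$\lambda_iA_{ij}^2+\lambda_jA_{ji}^2+2rA_{ij}A_{ji}\ \ge\ 4S_{ij}^2\,\frac{p-r^2}{\sigma-2r}.$$
Direct expansion shows that
$$(p-r^2)\{(1+r)\sigma-2r\}-p(1+r)(\sigma-2r)=r^2\{(\lambda_i-1)(\lambda_j-r)+(\lambda_j-1)(\lambda_i-r)\}\ge0 .$$
Therefore
$$\frac{2(p-r^2)}{\sigma-2r}\ge\frac{2p(1+r)}{(1+r)\sigma-2r}=h(1+r\xi).$$
Summing over ordered pairs and halving yields $\|A\|^2+r\operatorname{tr}(A^2)\ge\sum h(1+r\xi)S_{ij}^2$. Together with (5), this gives
$$D(A)+\|B-A\|^2\ \ge\ r\sum h\xi S_{ij}^2+\Pi(A)+H. \tag{7}$$

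*Step 3: comparison.* Since $U=S+\Delta$, Cauchy–Schwarz gives
$$xU_{ij}^2\le x\Big(\frac1{M\xi}+\frac{M-1}{M}\Big)\Big(M\xi S_{ij}^2+\frac{M}{M-1}\Delta_{ij}^2\Big).$$
The product of the first two factors equals $\{1+r(1-x)+(M-1)x\}/M$. This is at most one because $r\le M-1$. Combining this with (4), (5) and (6),
$$D(B)\le Mr\sum h\xi S_{ij}^2+M\Pi(A)+\frac{M}{M-1}(r+w)H .$$
As $r+w=M-1$, this is $M$ times the right side of (7). **Q.E.D.**

The next lemma is the closing step of a standard proof of the Kantorovich inequality.

**Lemma 2.** *Let $Q=N+D$, where $Q$ and $N$ are positive definite quadratic forms on a finite-dimensional space. Let $B\ne0$ represent $\ell$ in the inner product defined by $N$. If $M\ge1$ and $D(B)\le M\{D(A)+N(B-A)\}$ for all $A$, then $V(B)/\min_AV(A)\le(1+M)^2/(4M)$.*

*Proof.* Since $N(B)=\ell(B)$, the hypothesis rearranges to
$$Q(B)+M\{2\ell(A)-Q(A)\}\le(1+M)\ell(B).$$
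The maximum over $A$ of the term in braces is $1/\min V$. The inequality $4ab\le(a+b)^2$ then gives $4MQ(B)/\min V\le(1+M)^2\ell(B)^2$. **Q.E.D.**

### A.3 Proof of Theorem 1

*Part 1.* In the full class, every skew-symmetric $K$ lies in $\mathcal A$ and satisfies $\operatorname{tr}(K'\Sigma A_0)=\ell(K)=0$. So $\Sigma A_0$ is symmetric. In either class, apply Lemmas 1 and 2 with $B=A_0$ and $N=\|\cdot\|^2$.

*Part 2.* Any positive definite Toeplitz $\Gamma$ and any $(\rho,k,\tau)$ arise from a design that satisfies Assumption 1. Take $\mu\sim\mathcal N(0,\Gamma)$ and an independent $v$ with mean one and second moment $k$. Take conditionally normal $(\epsilon,u)$, and set $\eta=u+\kappa_0\epsilon$. Let $X_t$ equal $\pi\,\iota'\Gamma^{-1}\mu$ plus independent standard normal noise, so that $\tau=\pi^2/(T-1)$.

Fix $q>1$, put $\lambda=1+1/q$, and let $T\ge4$ be even. With $f_t=(-1)^t$, define the orthogonal projections $P_0=\iota\iota'/T$, $P_1=ff'/T$ and $P_2=I-P_0-P_1$. Set
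$$\Sigma=\lambda(P_0+q^2P_1+qP_2).$$
Then $\Gamma=\Sigma-I$ is Toeplitz and positive definite. The matrices $B_i=P_i-P_2/(T-2)$, $i=0,1$, belong to the lag class. Limits below are taken as $T\to\infty$ with $q$ fixed.

Choose $\tau$ so that the sorting index equals $\omega$. For any $A$,
$$(\iota'A\iota)^2=T^2\langle A,P_0\rangle^2/\lambda^2\le T^2\|A\|^2/\lambda,$$
and $A=B_0$ attains this bound up to a factor tending to one. Hence $\tau T^2\to\lambda\omega$ in both classes.

For $A(y)=-y_0B_0+y_1B_1/q$, we now have
$$\ell(A(y))=\lambda(q-1)(y_0+y_1),\qquad Q(A(y))\to\lambda(L_0y_0^2+L_1y_1^2),$$
where, with $c=k(1+\rho^2)-1$,
$$L_0=1+c/\lambda+\omega,\qquad L_1=1+c/(\lambda q^2).$$

Let $d=T/\operatorname{tr}(\Sigma^{-1})$, so that $d\to\lambda q$. The matrix $I-d\Sigma^{-1}$ is a traceless combination of the $P_i$, so it lies in the span of $B_0$ and $B_1$. Its inner product with any zero-diagonal $A$ is $\ell(A)$. It is therefore $A_0$ in both classes. Its coordinates $y_0=d/\lambda-1$ and $y_1=q-d/(\lambda q)$ both tend to $q-1$. Comparing it with $y=(1/L_0,1/L_1)$ gives
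$$\liminf_{T\to\infty}\frac{V_{OLS}}{V_{GMM}}\ge\frac{(L_0+L_1)^2}{4L_0L_1}.$$
As $q\to\infty$, $L_0\to M$ and $L_1\to1$. **Q.E.D.**

### A.4 Proof of Corollaries 1 and 2

Corollary 1 follows by setting $M=1+\rho^2$ in Theorem 1, and letting $|\rho|\to1$ for sharpness.

For Corollary 2, an instrument is a collection of matrices, one per type. By the proof of Result 1, its variance is $Q/\ell^2$, where $Q$ and $\ell$ are now averages over types. OLS uses each type's $A_0$. Average the inequality of Lemma 1 over types, and apply Lemma 2 with $N$ equal to the average squared norm. **Q.E.D.**

### A.5 Proof of Result 2

Up to scale, OLS minimizes $\|A\|^2$ and GMM minimizes $Q(A)$, each subject to $\ell(A)=1$. All three functions are invariant under permutations of the years. Averaging $A$ over permutations gives a multiple of $\iota\iota'-I$, which belongs to both classes. By strict convexity, both minimizers equal this multiple. **Q.E.D.**

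### A.6 Proof of Theorem 2

We have $Y^{obs}=\kappa_0R^{obs}+X(\beta_0^Y-\kappa_0\beta_0)+u$. Because $E(X_su_t)=0$, estimating $\beta_0$ inside the instruments has no first-order effect. The influence function of 2SLS is thus $z'u$, where $z=A'R+\ddot Xb$ minimizes $E|z|^2$ subject to $E(z'X)=0$ and $E(z'R^{obs})=1$.

The first constraint gives $b=-(\iota'A\iota)W^{-1}\pi$, so $z'u=\psi_A$. Since $E(\ddot X_tR_s)=0$, the second constraint is $\ell(A)=1$, and
$$E|z|^2=N(A):=\|A\|^2+\tau(\iota'A\iota)^2 .$$
Hence $V_{2SLS}=V(B)$, where $B$ represents $\ell$ in the inner product defined by $N$.

Both $\ell(K)$ and $\iota'K\iota$ vanish for skew-symmetric $K$, so in the full class $\Sigma B$ is symmetric. Let $D=Q-N$. Lemma 1, applied with $\tau=0$, gives
$$D(B)\le M_0\{D(A)+\|B-A\|^2\}\le M_0\{D(A)+N(B-A)\}.$$
Lemma 2 yields the bound. When $\tau=0$ we have $V_{2SLS}=V_{OLS}$, so sharpness follows from Theorem 1. **Q.E.D.**

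### A.7 Proof of Theorem 3

The new moments have zero expected derivative, because $E(R_su_t)=0$ for $s\neq t$ and $E(X_su_t)=0$. The admissible combinations become $(\psi_A+u'Cu)/\ell(A)$, where $C$ is any matrix with zero diagonal.

The residual $\epsilon_t-\rho u_t$ has variance $1-\rho^2$ and is uncorrelated with $u_t$. By the rule in A.1, $\psi_A-\rho u'Au$ is uncorrelated with every $u_su_t$, $s\ne t$. So $C=-\rho A$ is optimal, and $V_+=\min_AQ_+(A)/\ell(A)^2$, where
$$Q_+(A)=\|A\|^2-\rho^2\operatorname{tr}(A'A)+\tau\langle A,F\rangle^2 .$$
By (3),
$$Q(A)\le(1+\rho^2)\|A\|^2+\tau\langle A,F\rangle^2,\qquad Q_+(A)\ge(1-\rho^2)\|A\|^2+\tau\langle A,F\rangle^2. \tag{8}$$
Let $\alpha\in[0,1]$ be the squared cosine of the angle between $A_0$ and $F$. Decomposing along $F$ and its orthogonal complement gives
$$\frac{V_{OLS}}{V_+}\le(1+\rho^2+\alpha\omega)\Big(\frac{\alpha}{1-\rho^2+\omega}+\frac{1-\alpha}{1-\rho^2}\Big)=\frac{(1+\rho^2+\alpha\omega)(1-\rho^2+\omega-\alpha\omega)}{(1-\rho^2)(1-\rho^2+\omega)} .$$
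This is largest at $\alpha\omega=\max\{\omega-2\rho^2,0\}/2$, where it equals the stated bound.

For sharpness, note that the lag class has dimension at least two when $T\ge3$. Choose $G_0$ in it, with unit Frobenius norm, whose squared Frobenius cosine with $\iota\iota'-I$ is the maximizing $\alpha$. Use the design of A.3 with $\Gamma=\delta(2I+G_0)$, choosing $\tau$ to keep $\omega$ fixed. As $\delta\to0$, we have $\Sigma\to I$, $A_0/\delta\to G_0$ and $F\to\iota\iota'-I$ in both classes. In the limit, the first inequality in (8) is an equality at the symmetric matrix $G_0$, and the second is an equality everywhere. The limiting forms are positive definite, so the ratio converges to the bound. **Q.E.D.**

### A.8 Proof of Theorem 4

*Part 1.* Write $z=A'R+\tilde z$, where $(A'R)_t$ is the linear projection of $z_t$ on $R_{-t}$. Since $E(R_t\mid R_{-t})$ is linear, $E(\tilde z'R)=0$.

The shock $u_t$ is independent of $R_{-t}$. For linear functions $a,b$ of $(R,u)$, normality therefore gives
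$$E(u_tab\mid R_{-t})=\operatorname{Cov}(u_t,a)E(b\mid R_{-t})+\operatorname{Cov}(u_t,b)E(a\mid R_{-t}),$$
which is linear in $R_{-t}$. So $\tilde z'u$ is uncorrelated with $R'Au$, and the variance is at least $V(A)$.

*Part 2, variance formula.* Let $m=T-1$ and $\theta=\sqrt m\,\mu_1$. The statistic $y_t=m^{-1/2}\sum_{s\ne t}R_s$ is sufficient for $\theta$ in $R_{-t}$. It has the form $y=\theta+\zeta$, with $\zeta$ standard normal and independent of $\theta$.

Consider $z_t=g(y_t)$, and let $\mathcal F$ be generated by $(\theta,\epsilon_3,\dots,\epsilon_T)$. Given $\mathcal F$, the variables $g(y_1)u_2$ and $g(y_2)u_1$ are independent, with common mean $\rho E\{g(y_1)\epsilon_2\mid\mathcal F\}$. The asymptotic variance is therefore
$$\frac mT\cdot\frac{Eg^2+\rho^2C(g)}{\{E(g\theta)\}^2},\qquad C(g)=m\,E\big[E\{g(y_1)\epsilon_2\mid\mathcal F\}^2\big].$$

Expand $g(\theta+\zeta)=\sum_dc_d(\theta)H_d(\zeta)$ in orthonormal Hermite polynomials. For $y_1$ we have $\zeta=m^{-1/2}\epsilon_2+(1-1/m)^{1/2}\zeta'$, where $\zeta'$ is standard normal and $\mathcal F$-measurable. The Hermite addition formula gives
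$$E\{H_d(\zeta)\epsilon_2\mid\mathcal F\}=(d/m)^{1/2}(1-1/m)^{(d-1)/2}H_{d-1}(\zeta').$$
Thus
$$C(g)=\sum_{d\ge1}d\,(1-1/m)^{d-1}E\,c_d(\theta)^2. \tag{9}$$
It follows that $C$ is a positive semidefinite form with $C(g)\le\Lambda Eg^2$, where
$$\Lambda=\max_d\,d(1-1/m)^{d-1}=m(1-1/m)^{m-1}\sim m/e .$$
For smooth $g$, (9) also gives $C(g)\le E\,g'(y)^2$.

OLS corresponds to $g_L(y)=\phi y$, where $\phi=E\theta^2/(1+E\theta^2)$. It satisfies $C(g_L)=\phi^2=(1-\phi)Eg_L^2$. The posterior mean corresponds to $g_P(y)=E(\theta\mid y)$. Both functions satisfy $E(g\theta)=Eg^2$. Put $x=E(g_P-g_L)^2/Eg_L^2$, so that $Eg_P^2=(1+x)Eg_L^2$. Then
$$\frac{V_{PM}}{V_{OLS}}=\frac{1+x+\rho^2C(g_P)/Eg_L^2}{(1+x)^2\{1+\rho^2(1-\phi)\}}. \tag{10}$$

*Upper bound.* Differentiating the posterior mean gives $g_P'(y)=\operatorname{Var}(\theta\mid y)\le E(\zeta^2\mid y)$. So $C(g_P)\le E\zeta^4=3$. If $\phi\ge m^{-1/4}$, then (10) is at most $1+3\sqrt m$.

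If $\phi<m^{-1/4}$, use the triangle inequality for $\sqrt C$ to get $C(g_P)/Eg_L^2\le(1+\sqrt{\Lambda x})^2$. Since $\sqrt x/(1+x)\le1/2$, (10) is at most
$$\frac{1+\rho^2(1+\sqrt\Lambda/2)^2}{1+\rho^2(1-m^{-1/4})}.$$
Dividing both bounds by $T$ shows that the limit superior is at most $\rho^2/\{4e(1+\rho^2)\}$.

*Examples.* Let $\nu$ be a symmetric finite measure on finitely many nonzero points. Let $\theta$ have distribution $\delta\nu$ away from zero, with the remaining mass at zero. As $\delta\to0$,
$$\frac{g_P(y)}{\delta}\to\gamma(y)=\int\theta e^{\theta y-\theta^2/2}\,d\nu=\sum_{d\text{ odd}}\frac{b_d}{\sqrt{d!}}H_d(y),\qquad b_d=\int\theta^{d+1}d\nu .$$
For small $\delta$ we have $|g_P|/\delta\le2|\gamma|$, and $\gamma$ is square integrable given each value of $\theta$. The nonzero values have probability $O(\delta)$, so they contribute nothing in the limit. Also $\phi/\delta\to b_1$. Dominated convergence and (9) give
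$$1+x\to\sum_{d\text{ odd}}\frac{b_d^2}{d!\,b_1^2},\qquad \frac{C(g_P)}{Eg_L^2}\to\sum_{d\text{ odd}}d(1-1/m)^{d-1}\frac{b_d^2}{d!\,b_1^2}. \tag{11}$$

If $\nu$ is supported on $\pm a$, the first limit is $\sinh(a^2)/a^2$, which is unbounded in $a$. Since (10) is at most $(1+\rho^2\Lambda)/(1+x)$, the infimum is zero.

For the supremum, let $\nu$ split mass $a^{-2}$ equally between $\pm a$, and mass $w=(m\sinh m)^{-1/2}$ equally between $\pm\sqrt m$. Then $b_d=a^{d-1}+wm^{(d+1)/2}$. As $a\to0$, the two limits in (11) tend to
$$\frac{2+2wm}{(1+wm)^2}\qquad\text{and}\qquad\frac{1+2wm+m\cosh(m-1)/\sinh m}{(1+wm)^2}.$$
As $m\to\infty$ we have $wm\to0$, so these equal $2+o(1)$ and $(1+o(1))\,m/e$. Substituting in (10), with $\phi\to0$, shows that the limit inferior is at least $\rho^2/\{4e(1+\rho^2)\}$. **Q.E.D.**
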